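# No-Gap Jacobi and Weierstrass Conditions at Regular Extremals of Control-Affine Stochastic Evolution Equations with Controlled Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove second order necessary conditions and second order sufficient conditions for control-affine stochastic evolution equations with state constraints in expectation. The two sets of conditions differ only in the strictness of two inequalities. The control has two finite dimensional components, each confined to a compact, possibly nonconvex set. The first acts on the drift and may be bang-bang. The second acts on both the drift and the diffusion. The initial state is fixed, the filtration is Brownian, and local optimality refers to perturbations that are almost surely small in a weighted $L^1(0,T)$ norm. The extremal is assumed to satisfy two regularity hypotheses, which generalize transversal switching and strict complementarity.

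The Jacobi condition is the positivity of a quadratic form containing a matrix-valued local time of the switching function. The Weierstrass condition is Peng's maximum condition with the second order adjoint process replaced by the value of the accessory problem. After localization by stopping times, their strict versions are equivalent to quadratic growth of the Lagrangian. An example shows that a strict Peng condition and a coercive second variation do not together imply local optimality.

## 1. Introduction

Fix $T>0$ and separable Hilbert spaces $H$ and $V\ne\{0\}$. Let $W$ be a cylindrical Brownian motion on $V$, and let $\mathbb F=\{\mathcal F_t\}$ be its augmented natural filtration. Let $A$ generate a $C_0$-semigroup of contractions on $H$. Given nonempty compact sets $U_i\subset\mathbb R^{m_i}$, $i=1,2$, denote by $\mathcal U$ the set of predictable processes $u=(u_1,u_2)$ with values in $U_1\times U_2$. The state solves the stochastic evolution equation (SEE)

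$$
dx=\big(Ax+a(t,x,u)\big)dt+b(t,x,u_2)\,dW,\qquad x(0)=\nu_0\in H, \tag{1.1}
$$

in the mild sense, where $a$ and $b$ are affine in the control. Either of the sets $U_i$ may be a single point. The cost is

$$
\mathcal J(u)=\mathbb E\Big[h(x(T))+\int_0^T\big(\ell_1(u_1)+\ell_2(u_2)\big)dt\Big].
$$

A control is *feasible* if

$$
\mathbb Eg^0(x(t))\le0\quad(0\le t\le T),\qquad \mathbb Eg^j(x(T))\le0\quad(1\le j\le n_0). \tag{1.2}
$$

**Problem (OP).** *Minimize $\mathcal J$ over the feasible controls.*

A *weight* is a positive, finite, adapted, nondecreasing and left continuous process $\rho$. A feasible control $\bar u$ is a *local minimizer* if, for some weight $\rho$, it minimizes $\mathcal J$ among the feasible elements of

$$
\mathcal N(\rho)=\Big\{u\in\mathcal U\ \Big|\ \int_0^T\rho\,|u-\bar u|\,dt\le1\ \text{ a.s.}\Big\}.
$$

These neighborhoods contain needle variations, so this is a stochastic version of the Pontryagin minimum of [15]. Global minimizers and $L^2$-local minimizers are local minimizers in this sense. We want to decide by second order information whether a given extremal is a local minimizer.

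The maximum principle for controlled diffusion and nonconvex control sets is due to Peng [17]. It was extended to SEEs in [8, 13, 14]. Second order necessary conditions were obtained along tangent directions in [3, 11, 12], and for singular controls in [24]. The closest work is that of Frankowska and Lü [10], who treated SEEs under (1.2) by means of first and second order tangents to the control set.

These conditions are far from sufficient. At a bang-bang control the critical cone is usually $\{0\}$, and a finite control set has no nonzero tangents. Moreover, needle variations and tangent variations are tested separately, although they interact when the diffusion is controlled.

For deterministic problems, matching necessary and sufficient conditions are available; see [1, 2, 15, 16] for ordinary differential equations and [4, 22] for elliptic ones. In the bang-bang case they use finitely many switching times or a smooth switching surface. A stochastic switching function typically has a Cantor set of zeros, and the compactness arguments used for sufficiency fail in the variable $\omega$. To our knowledge, no matching conditions have been published for stochastic problems with controlled diffusion and nonconvex control sets, even when $\dim H<\infty$.

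The contributions of this paper are as follows.

- At a regular extremal we formulate a Jacobi condition and a Weierstrass condition. They are necessary (Theorem 4.1). Their strict versions are equivalent to localized quadratic growth of the Lagrangian, and are sufficient when the multiplier is normal (Theorem 4.2).
- Regularity in $u_1$ requires no geometric assumption on $U_1$. It holds for every compact $U_1$ if the switching function is an Itô process with nondegenerate, Hölder continuous diffusion matrix and square integrable drift, and its derivative in the state has continuous paths (Theorem 2.1).
- Peng's second order adjoint process cannot be used in the sufficient condition. In Section 5 we find the exact optimality threshold in an example. It is given by a fractional Riccati equation and is strictly larger than Peng's threshold.

The setting is narrower than that of [10] in several respects. The control is finite dimensional and enters affinely, the filtration is Brownian, and $\nu_0$ is fixed. Regularity is a hypothesis on the extremal and is not derived from optimality.

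Section 2 contains the assumptions and introduces curvature processes. Section 3 treats first order conditions, Section 4 the main theorems, and Section 5 the example. Technical proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations and assumptions

Write $\mathcal L_2$ for the Hilbert–Schmidt operators from $V$ to $H$. Fix an orthonormal basis $\{\chi_j\}$ of $V$, and let $W_j$ be the corresponding components of $W$. Stopping times take values in $[0,T]$, and $\mathbb E_\sigma=\mathbb E(\cdot\,|\mathcal F_\sigma)$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$.

For a process $X$, let $|X|_\infty$, $|X|_{\rm var}$ and $|X|_{L^2}$ be the supremum, the total variation and the $L^2(0,T)$ norm of its path. Their $L^2(\Omega)$ norms are $\|X\|_{\mathcal S}$, $\|X\|_{\rm var}$ and $\|X\|_{L^2}$. The letter $C$ stands for deterministic constants.

An increasing sequence of stopping times is *localizing* if $\mathbb P(\tau_k=T)\to1$. We use two elementary facts.

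1. Consider countably many properties, each inherited by smaller stopping times. Suppose each holds for stopping times that equal $T$ with probability arbitrarily close to one. Then all of them hold along one localizing sequence. To see this, take infima of stopping times with summable exceptional probabilities.
2. Let $Z_1\ge Z_2\ge\dots\ge0$ be continuous and adapted, with $|Z_n|_\infty\to0$ in probability. Then $Z_n\to0$ uniformly in $(t,\omega)$ on each interval $[0,\tau_k]$ of a localizing sequence. To see this, choose $n_j$ so that $\sum_j2^jZ_{n_j}$ converges uniformly a.s., and stop this sum at large levels.

The following assumptions are in force throughout.

**(AS1)** *We have $a=a_0(t,x)+a_1(t,x)u_1+a_2(t,x)u_2$ and $b=b_0(t,x)+b_2(t,x)u_2$, with values in $H$ and $\mathcal L_2$. The five coefficients are predictable and $C^2$ in $x$. Uniformly in $(t,\omega)$, they are bounded at $x=0$, their first two derivatives are bounded, and their second derivatives are Lipschitz. The coefficients $a_1,a_2,b_2$ are continuous in $t$.*

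**(AS2)** *The $\mathcal F_T$-measurable function $h$ and the functions $g^j$ are $C^2$ on $H$. Their second derivatives are bounded and Lipschitz, uniformly in $\omega$. Moreover $h(0)\in L^1(\Omega)$, $h_x(0)\in L^2(\Omega;H)$ and $\ell_i\in C(U_i)$.*

**Lemma 2.1.** *Let $p\ge2$, let $\sigma\le\sigma'$ be stopping times, and let $\Lambda$ be continuous, adapted and of finite variation. Let $X$ be a continuous mild solution of $dX=(AX+f_1)dt+f_2dW+d\Lambda$, where $|f_1|\le C_0|X|$ and $|f_2|\le C_0|X|+f$. Then, with $C=C(p,T,C_0)$,*

$$
\mathbb E_\sigma\sup_{[\sigma,\sigma']}|X|^p\le C\,\mathbb E_\sigma\Big[|X(\sigma)|^p+\Big(\int_\sigma^{\sigma'}|d\Lambda|\Big)^p+\Big(\int_\sigma^{\sigma'}f^2dt\Big)^{p/2}\Big].
$$

This is the maximal inequality for stochastic convolutions with contraction semigroups, combined with Gronwall's lemma; see [5, Chapters 6 and 7]. In particular, the states of (1.1) have moments of all orders, uniformly over $\mathcal U$.

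### 2.2. Curvature processes

For $\lambda_0\ge0$ put

$$
F(p)=\max_{w\in U_1}\{\langle p,w\rangle-\lambda_0\ell_1(w)\},\qquad p\in\mathbb R^{m_1}.
$$

This function is convex and Lipschitz. Let $\mathfrak u(p)$ be the lexicographically smallest maximizer. It is a Borel selection of $\partial F$ and is in general discontinuous. The next definition asks that it become differentiable after integration along a path.

**Definition 2.1.** Let $\phi$ be a continuous adapted process in $\mathbb R^{m_1}$. Let $\Gamma$ be a continuous, adapted, nondecreasing process of symmetric matrices with $\Gamma(0)=0$. We call $\Gamma$ the *curvature process* of $\phi$ if each member $\tau$ of some localizing sequence has the following property. There is a bounded nondecreasing function $\varpi$, with $\varpi(0+)=0$, such that

$$
\mathbb E_\sigma\sup_{\sigma\le t\le\tau}\Big|\int_\sigma^t\big(\mathfrak u(\phi+\zeta)-\mathfrak u(\phi)\big)ds-\big(\Gamma(t)-\Gamma(\sigma)\big)\zeta\Big|\le|\zeta|\,\varpi(|\zeta|) \tag{2.1}
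$$

for all stopping times $\sigma\le\tau$ and all $\mathcal F_\sigma$-measurable $\zeta$ with $|\zeta|\le1$.

Letting $\zeta\to0$ along the coordinate axes shows that $\Gamma$ is unique. It also shows that the one-sided partial derivatives of $F$ agree at $\phi(t)$ for a.e. $(t,\omega)$. At those points $F$ is differentiable and the maximizer is unique.

Let $F_r$ be the convolution of $F$ with the centered Gaussian density of covariance $r^2I$.

**Theorem 2.1.** *Let $\mathfrak S\subset\mathbb R^{m_1}$ be a closed set outside which $F$ is $C^2$; the choice $\mathfrak S=\mathbb R^{m_1}$ is allowed. Let $d\phi=\beta\,dt+\varsigma\,dW$ and $\alpha=\varsigma\varsigma^*$. Suppose that, almost surely, $\beta\in L^2(0,T)$, $\alpha$ is Hölder continuous with a fixed exponent $\vartheta\in(0,1]$, and $\alpha(t)$ is invertible whenever $\phi(t)\in\mathfrak S$. Then $\phi$ has a curvature process, and*

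$$
\Gamma(t)=\lim_{r\to0}\int_0^tD^2F_r(\phi(s))\,ds
$$

*uniformly in $t$, in probability.*

The proof is in Appendix A. For Brownian motion, averaging estimates of this kind go back to Davie [6]. We use convexity together with freezing of the diffusion matrix, a device familiar from [9].

**Remark 2.1.** If $F$ is $C^2$ near the path of $\phi$, then $d\Gamma=D^2F(\phi)dt$. If $U_1=[-1,1]$ and $\ell_1=0$, then $F(p)=|p|$ and we may take $\mathfrak S=\{0\}$. In that case the occupation times formula gives $d\Gamma=2\alpha^{-1}dL$, where $L$ is the local time of $\phi$ at zero.

If $U_1$ is a product and $\ell_1$ is the corresponding sum, (2.1) can be checked factor by factor. The process $\Gamma$ is then block diagonal.

## 3. First order necessary conditions

Fix a feasible control $\bar u$ with state $\bar x$. Along $(\bar x,\bar u)$ put

$$
J=a_x,\qquad K=b_x,\qquad B_i=a_i(\cdot,\bar x),\qquad D=b_2(\cdot,\bar x).
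$$

For $u\in\mathcal U$ with state $x$, write $X=x-\bar x$ and $v_i=u_i-\bar u_i$.

Let $\lambda=(\lambda_0,\dots,\lambda_{n_0},\mu)$ consist of nonnegative numbers and a nonnegative measure on $[0,T]$ such that

$$
\sum_{j\ge0}\lambda_j+\mu([0,T])=1,\qquad \int\mathbb Eg^0(\bar x)\,d\mu+\sum_{j\ge1}\lambda_j\mathbb Eg^j(\bar x(T))=0. \tag{3.1}
$$

The increment of the Lagrangian is

$$
\Delta(u)=\lambda_0\big(\mathcal J(u)-\mathcal J(\bar u)\big)+\int\mathbb Eg^0(x)\,d\mu+\sum_{j\ge1}\lambda_j\mathbb Eg^j(x(T)).
$$

Thus $\lambda_0(\mathcal J(u)-\mathcal J(\bar u))\ge\Delta(u)$ for feasible $u$.

Put $G=\lambda_0h+\sum_{j\ge1}\lambda_jg^j$. The adjoint equation is

$$
dy=-(A^*y+J^*y+K^*Y)dt+g^0_x(\bar x)d\mu+Y\,dW,\qquad y(T)=-G_x(\bar x(T)).
$$

As in [10, 14], it is understood by transposition. We need only the following consequence of Lemma 2.1 and the Riesz theorem. There is a unique predictable square integrable pair $(y,Y)$ such that

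$$
\mathbb E\Big[\langle G_x(\bar x(T)),z(T)\rangle+\int\langle g^0_x(\bar x),z\rangle d\mu\Big]=-\mathbb E\int_0^T\big(\langle y,f_1\rangle+\langle Y,f_2\rangle\big)dt \tag{3.2}
$$

whenever $f_1,f_2$ are predictable and square integrable, $z(0)=0$, and $dz=(Az+Jz+f_1)dt+(Kz+f_2)dW$.

Define $\mathbb H(t,x,u)=\langle y(t),a(t,x,u)\rangle+\langle Y(t),b(t,x,u_2)\rangle$. Along $(\bar x,\bar u)$, let $\phi_i=\mathbb H_{u_i}$ be the *switching functions*, and let $S_i=\mathbb H_{xu_i}$, viewed as operators from $H$ to $\mathbb R^{m_i}$. Put

$$
e_i(t,w)=\lambda_0\big(\ell_i(w)-\ell_i(\bar u_i(t))\big)-\langle\phi_i(t),w-\bar u_i(t)\rangle,\qquad \mathcal E_i(u)=\mathbb E\int_0^Te_i(t,u_i)\,dt,
$$

and $\Xi=1+|y|_{L^2}+|Y|_{L^2}$. For a function $f$ of the state, write $f^\sharp(X)=f(\bar x+X)-f(\bar x)-f_x(\bar x)X$.

**Lemma 3.1.** *For every $u\in\mathcal U$ we have $\Delta(u)=\mathcal E_1(u)+\mathcal E_2(u)+\mathbb E\,r(u)$, where*

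$$
r(u)=G^\sharp(X(T))+\int (g^0)^\sharp(X)\,d\mu-\int_0^T\Big(\mathbb H^\sharp(t,X,u)+\sum_i\langle S_iX,v_i\rangle\Big)dt.
$$

*Proof.* Apply (3.2) to $z=X$. Since $\mathbb H$ is affine in $u$, the integrand on the right of (3.2) is

$$
\mathbb H(t,x,u)-\mathbb H(t,\bar x,\bar u)-\mathbb H_x(t,\bar x,\bar u)X=\mathbb H^\sharp(t,X,u)+\sum_i\langle\phi_i+S_iX,v_i\rangle.\qquad\square
$$

We call $\lambda$ a *multiplier* if it satisfies (3.1) and $e_1(t,\cdot)\ge0$ on $U_1$ for a.e. $(t,\omega)$. It is *normal* if $\lambda_0>0$. The next result rests on the convexity of the closure of the set of attainable expectations. We take this idea from Pfeiffer [18].

**Theorem 3.1.** *If $\bar u$ is a local minimizer with weight $\rho$, there is a multiplier for which $\Delta\ge0$ on $\mathcal N(\rho)$.*

*Proof.* **Step 1.** Put $\mathcal Z=\mathbb R^{n_0+1}\times C([0,T])$. For $u\in\mathcal U$, let $\psi(u)\in L^1(\Omega;\mathcal Z)$ list the random cost minus $\mathcal J(\bar u)$, the variables $g^j(x(T))$, and the path $g^0(x(\cdot))$. We show that the closure $\mathcal K$ of $\{\mathbb E\psi(u):u\in\mathcal N(\rho)\}$ is convex.

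Let $u,u'\in\mathcal N(\rho)$. Replacing both by $\bar u$ on a short interval $[0,s]$ changes $\mathbb E\psi$ arbitrarily little, so assume this has been done. Put $\Omega_k=\{\sin(kW_1(s))>0\}$. The control $1_{\Omega_k}u+1_{\Omega_k^c}u'$ belongs to $\mathcal N(\rho)$, and its image under $\psi$ is $1_{\Omega_k}\psi(u)+1_{\Omega_k^c}\psi(u')$.

By the Riemann–Lebesgue lemma, $1_{\Omega_k}\to\frac12$ weakly-$*$ in $L^\infty(\Omega)$. Approximating $\psi(u)$ and $\psi(u')$ by simple functions, we see that the expectations converge in $\mathcal Z$ to $\frac12(\mathbb E\psi(u)+\mathbb E\psi(u'))$. Hence $\mathcal K$ is convex.

By local optimality, $\mathcal K$ misses the open cone of strictly negative elements of $\mathcal Z$. Separation gives a nonnegative $\lambda$ of total mass one with $\Delta\ge0$ on $\mathcal N(\rho)$. Taking $u=\bar u$ gives (3.1).

**Step 2.** Let $\rho$ be bounded on $[0,\tau]$, and let $w$ be a predictable $U_1$-valued process. Split $[0,T]$ into $k$ equal intervals. Let $u^i$ be obtained from $\bar u$ by replacing $\bar u_1$ with $w$ on the part of the $i$th interval before $\tau$.

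The corresponding $|X|_\infty$ is $O(1/k)$ in $L^4(\Omega)$, and $|r(u^i)|\le C\Xi(|X|_\infty^2+k^{-1/2}|X|_\infty)$. For large $k$ we have $\Delta(u^i)\ge0$. Summing over $i$ gives $\mathbb E\int_0^\tau e_1(t,w)dt\ge-Ck^{-1/2}$.

Now let $k\to\infty$, take $w=\mathfrak u(\phi_1)$, and let $\tau$ run through a localizing sequence. $\square$

## 4. Second order necessary and sufficient conditions

A multiplier is *regular* if the next two assumptions hold. A feasible control with a regular multiplier is a *regular extremal*.

**(AS3)** *The processes $\phi_1$ and $S_1$ have continuous versions, and $\phi_1$ has a curvature process $\Gamma$.*

**(AS4)** *Extend $e_2(t,\cdot)$ by $+\infty$ outside $U_2$. For a.e. $(t,\omega)$, the functions $v\mapsto2\varepsilon^{-2}e_2(t,\bar u_2(t)+\varepsilon v)$ epi-converge, as $\varepsilon\downarrow0$, to a function $\mathsf d(t,\cdot)$ that is a quadratic form on a linear subspace and $+\infty$ elsewhere.*

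Epi-convergence means that the lower limit along every family $v_\varepsilon\to v$ is at least $\mathsf d(t,v)$, and that the limit equals $\mathsf d(t,v)$ along some such family. The function $\mathsf d$ is a normal integrand, so the measurable selections used below exist [19, Chapter 14]. Under (AS3), $\bar u_1=\mathfrak u(\phi_1)$ a.e.

**Remark 4.1.** Assumption (AS4) always holds if $U_2$ is finite. For $\ell_2\in C^2$, it holds when $U_2$ is a $C^2$ manifold and $\bar u_2(t)$ is a critical point of $e_2(t,\cdot)$. It also holds for polytopes under strict complementarity.

For a general $U_2$, suppose that $e_2(t,w)\ge-\frac\kappa2|w-\bar u_2(t)|^2$ on $U_2$ for some $\kappa$. Suppose also that the convex function

$$
p\mapsto\max_{w\in U_2}\{\langle p,w\rangle-\lambda_0\ell_2(w)-\tfrac\kappa2|w|^2\}
$$

has an Alexandrov Hessian $M$ at $p=\phi_2(t)+\kappa\bar u_2(t)$. Then (AS4) holds at $(t,\omega)$, the subspace is the range of $M$, and $\mathsf d(t,M\theta)=\langle M\theta,\theta\rangle-\kappa|M\theta|^2$. Fenchel's inequality gives the lower bound, and the maximizers at $p+\varepsilon\theta$ attain it.

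Fix a regular multiplier. Choose increasing finite dimensional subspaces $H_n$ whose union is a core for $A$. Let $\Pi_n$ be the orthogonal projection onto $H_n$, and put

$$
\kappa_{n,l}=\int_0^T\big(|(I-\Pi_n)J\Pi_l|^2+|(I-\Pi_n)K\Pi_l|^2\big)dt.
$$

A stopping time $\tau$ is *reducing* if (2.1) holds for $\phi_1$ and the following hold on $[0,\tau]$, uniformly in $(t,\omega)$.

- **(R1)** The processes $\bar x$, $S_1$, $\Gamma$ and $\mathbb E_t\Xi^2$ are bounded.
- **(R2)** The processes $B_1$ and $S_1$ have a deterministic modulus of continuity.
- **(R3)** As $n\to\infty$, $(I-\Pi_n)B_i\to0$, $(I-\Pi_n)D\to0$, and $\mathbb E_t\kappa_{n,l}^2\to0$ for each $l$.

All martingales are continuous. The two facts of Section 2.1 therefore give a localizing sequence of reducing times, with no further assumption. Any stopping time smaller than a reducing time is reducing. From now on, constants may depend on the reducing time $\tau$.

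Let $t\in[0,T]$. *Data at $t$* consist of an $\mathcal F_{t\wedge\tau}$-measurable $\zeta\in H$, a continuous adapted process $\xi$ in $\mathbb R^{m_1}$ with $\xi(0)=0$, and a predictable process $v$ in $\mathbb R^{m_2}$. We require that $d\xi$ and $v$ vanish outside $(t,\tau]$ and that

$$
\mathsf n:=\|\zeta\|_2+\|\xi\|_{\rm var}+\|v\|_{L^2}<\infty.
$$

The variational equation is

$$
dz=(Az+Jz+B_2v)ds+B_1d\xi+(Kz+Dv)dW,\qquad z(t\wedge\tau)=\zeta. \tag{4.1}
$$

With integrals over $(t\wedge\tau,T]$ and derivatives taken along $(\bar x,\bar u)$, define

$$
\begin{aligned}
q_t(\zeta;\xi,v)={}&\langle G_{xx}z(T),z(T)\rangle+\int\langle g^0_{xx}z,z\rangle d\mu-\int\langle\mathbb H_{xx}z,z\rangle ds\\
&-2\int\langle S_1z,d\xi\rangle-2\int\langle S_2z,v\rangle ds .
\end{aligned}\tag{4.2}
$$

We abbreviate $q_0(0;\xi,v)$ to $q(\xi,v)$.

For a predictable pair $\iota=(\theta,v)$ vanishing after $\tau$, put

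$$
\xi_\theta(t)=\int_0^td\Gamma\,\theta,\qquad\|\theta\|_\Gamma^2=\mathbb E\int\langle\theta,d\Gamma\,\theta\rangle,\qquad\|\iota\|^2=\|\theta\|_\Gamma^2+\|v\|_{L^2}^2.
$$

By (R1), $\|\xi_\theta\|_{\rm var}\le C\|\theta\|_\Gamma$. We call $\iota$ a *direction* if $\|\iota\|<\infty$ and $\mathbb E\int|\mathsf d(s,v)|ds<\infty$.

The *accessory problem* at time $t$ is posed over the directions vanishing on $[0,t]$. Its cost and value are

$$
\mathcal C_t(\zeta;\iota)=\int\langle\theta,d\Gamma\,\theta\rangle+\int\mathsf d(s,v)\,ds+q_t(\zeta;\xi_\theta,v),
$$

$$
\mathcal R(t,\zeta)=\operatorname*{ess\,inf}_\iota\ \mathbb E_{t\wedge\tau}\,\mathcal C_t(\zeta;\iota).
$$

Directions can be pasted along events of $\mathcal F_{t\wedge\tau}$, so this essential infimum commutes with expectation. By Lemma 4.1 below, $-\infty\le\mathcal R(t,\zeta)\le C|\zeta|^2$.

For $c\ge0$ and a reducing $\tau$, we introduce the Jacobi and Weierstrass conditions.

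**(J$_c$)** For every direction $\iota$, $\ \mathbb E\,\mathcal C_0(0;\iota)\ge c\|\iota\|^2$.

**(W$_c$)** For every $w\in U_2$ and a.e. $t$, with $\hat v(t)=1_{\{t<\tau\}}(w-\bar u_2(t))$,

$$
e_2(t,w)+\frac12\sum_j\mathcal R\big(t,(D(t)\hat v(t))\chi_j\big)\ge c|\hat v(t)|^2\quad\text{a.s. on }\{t<\tau\}.
$$

The size of a perturbation is measured by

$$
N_t(u)=\int_0^t|v_1|ds+\Big(\int_0^t|v_2|^2ds\Big)^{1/2},\qquad N(u)=N_T(u).
$$

Let $\mathcal U(\tau,\delta)$ be the set of controls that equal $\bar u$ after $\tau$ and satisfy $N(u)\le\delta$ a.s.

**Theorem 4.1.** *Assume (AS1)–(AS2). Let $\bar u$ be a local minimizer of Problem (OP), and suppose that a multiplier furnished by Theorem 3.1 is regular. Then (J$_0$) and (W$_0$) hold along a localizing sequence of reducing times.*

**Theorem 4.2.** *Assume (AS1)–(AS2), and let $\lambda$ be a regular multiplier of a feasible control $\bar u$. The following statements are equivalent.*

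*(i) There are a localizing sequence $\{\tau_k\}$ and numbers $c_k,\delta_k>0$ such that*

$$
\Delta(u)\ge c_k\,\mathbb EN(u)^2\qquad\text{for all }u\in\mathcal U(\tau_k,\delta_k). \tag{4.3}
$$

*(ii) There is a localizing sequence of reducing times, each of which satisfies (J$_c$) and (W$_c$) for some $c>0$.*

*If they hold and $\lambda$ is normal, then $\bar u$ is a local minimizer of Problem (OP).*

**Remark 4.2.** Without state constraints (take $g^j\equiv-1$), we have $\lambda_0=1$ and $\Delta=\mathcal J-\mathcal J(\bar u)$. Theorem 4.2 then characterizes quadratic growth of the cost itself. The constants $c_k$ may tend to zero. The last assertion of the theorem nevertheless concerns perturbations on all of $[0,T]$.

**Remark 4.3.** Taking $\iota=0$ instead of the infimum turns $\mathcal R(t,\zeta)$ into $-\langle P(t)\zeta,\zeta\rangle$, where $P$ is Peng's second order adjoint process for the Lagrangian. Thus (W$_0$) implies Peng's condition. It is stronger because it lets the controller react to the noise that a needle variation creates. This parallels the known inequality between $-P$ and the Hessian of a smooth value function [23, Chapter 5].

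The proofs use six lemmas, proved in Appendices B–F. In the first five, $\tau$ is a fixed reducing time. Put $\xi^u(t)=\int_0^tv_1ds$ and

$$
\widehat\Delta(u)=\mathcal E_1(u)+\mathcal E_2(u)+\tfrac12\mathbb Eq(\xi^u,v_2).
$$

**Lemma 4.1.** *For all data, $\mathbb E|q_t(\zeta;\xi,v)|\le C\mathsf n^2$. For $\delta\le1$ and $u\in\mathcal U(\tau,\delta)$,*

$$
|\Delta(u)-\widehat\Delta(u)|\le C\sqrt\delta\;\mathbb EN(u)^2.
$$

Let $z^n$ be the $H_n$-valued process obtained by applying $\Pi_n$ to the right side of (4.1) and to its initial value. Let $q^n_t$ be (4.2) with $z^n$ in place of $z$.

**Lemma 4.2.** *Let $\eta\in(0,1)$.*

*(a) For each $l$ and all sufficiently large $n$, the following holds for all $t$ and all data:*

$$
|\mathbb Eq^n_t(\zeta;\xi,v)-\mathbb Eq_t(\zeta;\xi,v)|\le\eta\,\mathsf n^2+C\eta^{-1}\|(I-\Pi_l)\zeta\|_2^2.
$$

*(b) There is $C_\eta$ such that, with $\mathsf n'=\|\xi\|_{\rm var}+\|\xi'\|_{\rm var}+\|v\|_{L^2}$,*

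$$
|\mathbb Eq(\xi,v)-\mathbb Eq(\xi',v)|\le\eta\,\mathsf n'^2+C_\eta\,\mathsf n'\,\|\xi-\xi'\|_{\mathcal S}.
$$

The next lemma takes the place of the compactness argument of the deterministic theory.

**Lemma 4.3.** *If $u=\bar u$ after $\tau$, then $\|\xi^u\|_{\rm var}^2\le C\mathcal E_1(u)$. Moreover, for each $\eta>0$ there is $\delta>0$ such that every $u\in\mathcal U(\tau,\delta)$ admits a predictable $\theta$, vanishing after $\tau$, with*

$$
\|\theta\|_\Gamma^2\le(2+\eta)\mathcal E_1(u),\qquad\|\xi^u-\xi_\theta\|_{\mathcal S}^2\le\eta\,\mathcal E_1(u).
$$

**Lemma 4.4.** *Fix a partition of $[0,T]$ and a number $M$. Let $\mathcal I$ be the set of directions with $|\theta|,|v|,|\mathsf d(\cdot,v)|\le M$ for which $\theta$ is constant in time on each cell, up to $\tau$. For $\iota\in\mathcal I$ there are controls $u^\varepsilon$, equal to $\bar u$ wherever $\iota=0$, such that uniformly over $\mathcal I$, as $\varepsilon\downarrow0$,*

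$$
\|N(u^\varepsilon)\|_4=O(\varepsilon),\qquad\|\xi^{u^\varepsilon}-\varepsilon\xi_\theta\|_{\mathcal S}+\|v_2^\varepsilon-\varepsilon v\|_{L^2}=o(\varepsilon),
$$

$$
2\mathcal E_1(u^\varepsilon)+2\mathcal E_2(u^\varepsilon)\le\varepsilon^2\Big(\|\theta\|_\Gamma^2+\mathbb E\int\mathsf d(s,v)ds\Big)+o(\varepsilon^2).
$$

**Lemma 4.5.** *Fix $n$, $\varepsilon\in(0,1)$, and a predictable, uniformly bounded quadratic form $\tilde{\mathsf d}(s,\cdot)$ on $\mathbb R^{m_2}$. For all $\iota$ with $\|\iota\|<\infty$ that vanish outside $(t,\tau]$, put*

$$
\widetilde{\mathcal C}_t(\zeta;\iota)=(1-\varepsilon)\int\langle\theta,d\Gamma\,\theta\rangle+\int\tilde{\mathsf d}(s,v)ds+q_t^n(\zeta;\xi_\theta,v).
$$

*Suppose that $\mathbb E\widetilde{\mathcal C}_0(0;\iota)\ge c'\|\iota\|^2$ with $c'>0$. Then there are a bounded adapted càdlàg process $R$ of symmetric operators on $H_n$ and a predictable process $\Sigma$, with $|\Sigma|_{L^2}<\infty$ a.s., having the following properties.*

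*(a) For $\zeta\in L^2(\mathcal F_{t\wedge\tau};H_n)$, we have $\mathbb E\langle R(t)\zeta,\zeta\rangle\ge\inf_\iota\mathbb E\widetilde{\mathcal C}_t(\zeta;\iota)$.*

*(b) Put $\mathsf m(s,v)=\langle R\Pi_nDv,\Pi_nDv\rangle_{\mathcal L_2}$. If $E$ is a predictable set and $|1_E\Sigma|_{L^2}$ is bounded, then*

$$
\mathbb E\widetilde{\mathcal C}_0(0;\iota)\ge\mathbb E\int_E\big(\tilde{\mathsf d}(s,v)+\mathsf m(s,v)+2\langle\Sigma z^n,v\rangle\big)ds.
$$

**Lemma 4.6.** *Statement (i) of Theorem 4.2 implies that $\Delta\ge0$ on $\mathcal N(\rho)$ for some weight $\rho$.*

*Proof of Theorem 4.1 and of (i) $\Rightarrow$ (ii).* Shrinking the stopping times, we may assume that $\tau$ is reducing and that $\Delta\ge c\,\mathbb EN^2$ on $\mathcal U(\tau,\delta)$, where $c\ge0$. For Theorem 4.1 we take $c=0$ and choose $\tau$ so that $\rho$ is bounded on $[0,\tau]$. We prove (W$_c$) and (J$_{c'}$), where $c'>0$ if $c>0$.

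**Step 1.** Let $u^\varepsilon=\bar u$ after $\tau$, with $\|N(u^\varepsilon)\|_4=O(\varepsilon)$. We claim that

$$
\liminf_{\varepsilon\downarrow0}\varepsilon^{-2}\big(\widehat\Delta(u^\varepsilon)-c\,\mathbb EN(u^\varepsilon)^2\big)\ge0. \tag{4.4}
$$

Fix $\delta'\le\min(\delta,1)$, and switch from $u^\varepsilon$ to $\bar u$ when $N_t(u^\varepsilon)$ reaches $\delta'$. This changes the control with probability $O(\varepsilon^4)$. The variables $N$ and $\int_0^\tau|e_i|dt$ are bounded. By the first part of Lemma 4.1, $\widehat\Delta$ and $\mathbb EN^2$ therefore change by $O(\varepsilon^3)$.

The modified control lies in $\mathcal U(\tau,\delta')$. By the second part of Lemma 4.1, the lower limit in (4.4) is at least $-C\sqrt{\delta'}$. Let $\delta'\to0$.

**Step 2.** We prove the Jacobi condition. Call a direction *simple* if $\theta$ is a bounded elementary process cut off at $\tau$, $v$ is bounded, and $v$ vanishes where the norm of $\mathsf d(s,\cdot)$ on its subspace exceeds some constant. Simple directions form a linear space. By truncation and the monotone class theorem, every direction is a limit of simple ones in $\|\cdot\|$, with convergence of $\mathbb E\int\mathsf d(s,v)ds$.

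For a simple $\iota$, insert the controls of Lemma 4.4 into (4.4). Lemmas 4.1 and 4.2(b), together with lower semicontinuity of the variation, give

$$
\mathbb E\,\mathcal C_0(0;\iota)\ge2c\big(\|\xi_\theta\|_{\rm var}^2+\|v\|_{L^2}^2\big). \tag{4.5}
$$

This extends to all directions and proves (J$_0$).

Taking $\theta=0$ in (J$_0$) gives $\mathbb E\int\mathsf d(s,v)ds\ge-C\|v\|_{L^2}^2$. By measurable selection,

$$
\mathsf d(s,v)\ge-C|v|^2\quad\text{for all }v,\ \text{ a.e. on }[0,\tau]. \tag{4.6}
$$

Hence $\mathbb E\,\mathcal C_0(0;\iota)\ge\|\iota\|^2-C(\|\xi_\theta\|^2_{\rm var}+\|v\|^2_{L^2})$. If $c>0$, a convex combination of this inequality and (4.5) gives (J$_{c'}$) with $c'>0$.

**Step 3.** We prove the Weierstrass condition. Fix $w\in U_2$. Let $t<T$ be a Lebesgue point of $D\hat v$ in $L^4(\Omega;\mathcal L_2)$ and of $1_{\{\cdot<\tau\}}e_2(\cdot,w)-c|\hat v|^2$ in $L^1(\Omega)$. Take $\Omega_0\in\mathcal F_t$ with $\Omega_0\subset\{t<\tau\}$, and put $\zeta_j=1_{\Omega_0}(D(t)\hat v(t))\chi_j$.

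Choose simple directions $\iota_j$, finitely many of them nonzero, that vanish outside $\Omega_0$ and on $[0,t']$ for some $t'>t$. Let $z_j$ solve (4.1) for $(\zeta_j,\iota_j)$. Let $\mathcal C_{ij}\in L^1(\Omega)$ be the polarization of $\mathcal C_t$ at $(\zeta_i;\iota_i)$ and $(\zeta_j;\iota_j)$.

Put $t_\varepsilon=t+\varepsilon^2<t'$ and $\gamma_j=\varepsilon^{-1}(W_j(t_\varepsilon)-W_j(t))$. For a large integer $l$, let $\hat\gamma_j$ be $\gamma_j$ truncated at $\pm l$. For fixed $l$, the directions

$$
\iota^\varepsilon=(\theta^\varepsilon,v^\varepsilon)=\sum_{j\le l}\hat\gamma_j\iota_j
$$

lie in one class $\mathcal I$ of Lemma 4.4. Take the controls given by that lemma, and reset $u_2=w$ on $(t,t_\varepsilon\wedge\tau]\times\Omega_0$. Put $f^\varepsilon=\varepsilon^{-1}1_{\Omega_0}1_{(t,t_\varepsilon]}\hat v$. Then (4.4) and Lemmas 4.1 and 4.2(b) give

$$
2\,\mathbb E1_{\Omega_0}\big(e_2(t,w)-c|\hat v(t)|^2\big)+\limsup_{\varepsilon\downarrow0}I_\varepsilon\ge0, \tag{4.7}
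$$

where

$$
I_\varepsilon=\|\theta^\varepsilon\|_\Gamma^2+\mathbb E\int\mathsf d(s,v^\varepsilon)ds+\mathbb Eq(\xi_{\theta^\varepsilon},v^\varepsilon+f^\varepsilon).
$$

Let $z^\varepsilon$ be the state in the last term. By Lemma 2.1, $|z^\varepsilon|_\infty$ is bounded in $L^4$, uniformly in $\varepsilon$ and $l$. The mild formula and the choice of $t$ give $z^\varepsilon(t_\varepsilon)-\sum_j\gamma_j\zeta_j\to0$ and $z_j(t_\varepsilon)\to\zeta_j$ in $L^4$.

After $t_\varepsilon$, the difference $z^\varepsilon-\sum_{j\le l}\hat\gamma_jz_j$ solves the homogeneous equation. The $\gamma_j$ are independent standard normal variables, independent of $\mathcal F_t$, and $\sum_j|\zeta_j|^2$ is bounded. Therefore

$$
\eta_l:=\limsup_{\varepsilon\downarrow0}\Big\|\sup_{[t_\varepsilon,T]}\big|z^\varepsilon-\sum_{j\le l}\hat\gamma_jz_j\big|\Big\|_4\longrightarrow0\qquad(l\to\infty).
$$

The contribution of $(t,t_\varepsilon]$ to (4.2) vanishes in the limit. Indeed, $|f^\varepsilon|_{L^2}\le C$, while $\mu((t,t_\varepsilon])$ and $\mathbb E\int_t^{t_\varepsilon}(|y|^2+|Y|^2)ds$ tend to zero. It follows that

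$$
\limsup_{\varepsilon\downarrow0}\Big|I_\varepsilon-\sum_{i,j\le l}\mathbb E[\hat\gamma_i\hat\gamma_j\mathcal C_{ij}]\Big|\le C\eta_l.
$$

Since $\mathbb E_{t_\varepsilon}\mathcal C_{ij}\to\mathbb E_t\mathcal C_{ij}$ in $L^1$, the double sum converges to $\mathbb E[\hat\gamma_1^2]\sum_{j\le l}\mathbb E\,\mathcal C_{jj}$. Letting $l\to\infty$ in (4.7), we obtain

$$
2\,\mathbb E1_{\Omega_0}\big(e_2(t,w)-c|\hat v(t)|^2\big)+\sum_j\mathbb E\,\mathcal C_t(\zeta_j;\iota_j)\ge0.
$$

As $\Gamma$ is continuous, simple directions vanishing up to some $t'>t$ approximate all directions vanishing up to $t$. Taking the infimum over the $\iota_j$ and varying $\Omega_0$ proves (W$_c$). $\square$

*Proof of (ii) $\Rightarrow$ (i).* Let $\tau$ be reducing and satisfy (J$_c$) and (W$_c$) with $c>0$. It suffices to prove quadratic growth on some $\mathcal U(\tau',\delta)$, where $\tau'\le\tau$ and $\mathbb P(\tau'<\tau)$ is arbitrarily small. Below, $\varepsilon>0$ is small, and $C$ does not depend on $\varepsilon$, $n$ or $\delta$.

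**Step 1.** We pass to a finite dimensional accessory problem with a slightly lower cost. By (4.6),

$$
\mathsf d_\varepsilon(s,v)=\min_{v'}\{\mathsf d(s,v')+\varepsilon^{-1}|v-v'|^2\}
$$

is a uniformly bounded quadratic form on $[0,\tau]$, and $\mathsf d_\varepsilon\le\mathsf d$. If $\|\iota\|<\infty$ and $v'$ is the pointwise minimizer, then $\iota'=(\theta,v')$ is a direction.

Choose $l$ with $|(I-\Pi_l)D|\le\varepsilon^2$ on $[0,\tau]$. Then choose $n$ as in Lemma 4.2(a) with $\eta=\varepsilon^2$. Define $\widetilde{\mathcal C}$ as in Lemma 4.5, with $\tilde{\mathsf d}=\mathsf d_\varepsilon-\varepsilon|\cdot|^2$. Lemma 4.1 and Young's inequality give

$$
\begin{aligned}
\mathbb E\widetilde{\mathcal C}_t(\zeta;\iota)\ge{}&\mathbb E\,\mathcal C_t(\zeta;\iota')+\tfrac1{2\varepsilon}\|v-v'\|_{L^2}^2\\
&-C\varepsilon\big(\|\zeta\|_2^2+\|\iota'\|^2\big)-C\varepsilon^{-2}\|(I-\Pi_l)\zeta\|_2^2.
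\end{aligned}\tag{4.8}
$$

For $\zeta=0$, this and (J$_c$) show that $\mathbb E\widetilde{\mathcal C}_0(0;\cdot)$ is coercive. So Lemma 4.5 applies.

The number $\mathbb E\,\mathcal C_t(\zeta;\iota')$ has the two lower bounds $\mathbb E\mathcal R(t,\zeta)$ and $\frac c2\|\iota'\|^2-C\|\zeta\|_2^2$. Insert into (4.8) their convex combination with weight of order $\varepsilon$ on the second. Lemma 4.5(a) then yields

$$
\mathbb E\langle R(t)\Pi_n\zeta,\Pi_n\zeta\rangle\ge\mathbb E\mathcal R(t,\zeta)-C\varepsilon\|\zeta\|_2^2-C\varepsilon^{-2}\|(I-\Pi_l)\zeta\|_2^2.
$$

Apply this to the vectors $\zeta_j$ of the previous proof and sum over $j$. Use (W$_c$) for a countable dense set of $w$, and then continuity in $w$. For small $\varepsilon$ we get, a.e. on $[0,\tau]$,

$$
2e_2(s,w)+\mathsf m(s,w-\bar u_2(s))\ge c\,|w-\bar u_2(s)|^2\qquad\text{for all }w\in U_2. \tag{4.9}
$$

**Step 2.** We separate the small and the large values of $v_2$. There is a predictable process $\varrho$, positive a.e. on $[0,\tau]$, such that

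$$
2e_2(s,\bar u_2(s)+v)\ge\tilde{\mathsf d}(s,v)+\tfrac\varepsilon2|v|^2\qquad\text{if }|v|<\varrho(s). \tag{4.10}
$$

Indeed, suppose that $v_k\to0$ violate this inequality and that $v_k/|v_k|\to v$. Then (AS4) gives $\mathsf d(s,v)\le\mathsf d_\varepsilon(s,v)-\varepsilon/2$, which is impossible.

Let $\tau'$ be the minimum of $\tau$ and the first time at which

$$
\int_0^t|\Sigma|^21_{\{|\Sigma|>k\varrho\}}ds
$$

reaches $\varepsilon^4/2$. Then $\mathbb P(\tau'<\tau)\to0$ as $k\to\infty$. Fix a large $k$.

For $u\in\mathcal U(\tau',\delta)$, put $v=v_2$ and $E=\{s\le\tau':|v(s)|\ge\varrho(s)\}$. On $E$, either $|\Sigma|>k\varrho$ or $|\Sigma|\le k|v|$. Hence, for small $\delta$,

$$
|1_E\Sigma|_{L^2}^2\le\varepsilon^4/2+k^2\delta^2\le\varepsilon^4. \tag{4.11}
$$

**Step 3.** Put $\mathsf s=\mathcal E_1(u)+\|v\|_{L^2}^2$. By Lemma 4.3, $\mathbb EN(u)^2\le C\mathsf s$. If $\delta$ is small enough, Lemmas 4.1–4.3 give a process $\theta$ with $\|\theta\|_\Gamma^2\le(2+\varepsilon^2)\mathcal E_1(u)$ and

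$$
2\Delta(u)\ge2\mathcal E_1(u)+2\mathcal E_2(u)+\mathbb Eq^n_0(0;\xi_\theta,v)-C\varepsilon^2\mathsf s.
$$

Lemma 2.1 gives $\|z^n\|_{\mathcal S}^2\le C\mathsf s$. By Lemma 4.5(b) and (4.11),

$$
\mathbb Eq^n_0(0;\xi_\theta,v)\ge-(1-\varepsilon)\|\theta\|_\Gamma^2-\mathbb E\int_{E^c}\tilde{\mathsf d}(s,v)ds+\mathbb E\int_E\mathsf m(s,v)ds-C\varepsilon^2\mathsf s.
$$

Now use (4.10) on $E^c$ and (4.9) on $E$:

$$
2\Delta(u)\ge2\varepsilon\,\mathcal E_1(u)+\tfrac\varepsilon2\|1_{E^c}v\|_{L^2}^2+c\|1_Ev\|_{L^2}^2-C\varepsilon^2\mathsf s\ge\tfrac\varepsilon4\,\mathsf s,
$$

provided that $\varepsilon$ was chosen small enough. This proves (i).

The last assertion of Theorem 4.2 follows from Lemma 4.6, since $\lambda_0(\mathcal J(u)-\mathcal J(\bar u))\ge\Delta(u)$ for feasible $u$. $\square$

## 5. An example

Take $H=\mathbb R^3$, $V=\mathbb R^2$, $U_1=[-1,1]^2$, $U_2=\{0,1\}$, and no state constraints. Write $u_1=(u',u'')$ and consider

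$$
dx_0=dW_1,\qquad dx_1=u'dt+u_2\,dW_2,\qquad dx_2=u''dt-u_2\,dW_2,\qquad x(0)=0,
$$

$$
\mathcal J(u)=\mathbb E\Big[\Big(-x_0(x_1+x_2)-\tfrac14(x_1-x_2)^2\Big)(T)+\kappa\int_0^Tu_2\,dt\Big].
$$

Let $\bar u'=\bar u''=\operatorname{sgn}W_1$ and $\bar u_2=0$. Then $\phi_1=(W_1,W_1)$, $\phi_2=0$, $S_1=0$ and $e_2(t,1)=\kappa$. By Theorem 2.1 and Remarks 2.1 and 4.1, this is a regular extremal. Its curvature process is $\Gamma=\Lambda I$, where $\Lambda$ is twice the local time of $W_1$ at zero.

Peng's condition holds exactly when $\kappa\ge1$. The only critical tangent direction is zero, so the tangential second order conditions of [10, 11] give no further information.

Let $p$ be the continuous solution, on its maximal interval $[0,T_*)$, of

$$
p(s)=1+\sqrt{2/\pi}\int_0^s\frac{p(r)^2}{\sqrt{s-r}}\,dr. \tag{5.1}
$$

Picard iteration shows that $p$ is increasing, and that it tends to $\infty$ at $T_*$ if $T_*<\infty$. Put $p(s)=\infty$ for $s\ge T_*$.

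**Proposition 5.1.** *The control $\bar u$ is a local minimizer if $\kappa>p(T)$, and it is not one if $\kappa<p(T)$. If $T<T_*$, then (J$_c$) holds with one $c>0$ for all reducing times and all $\kappa$.*

*Proof.* Every direction has $v=0$, and $z_0=0$ for the initial values occurring in (J$_c$) and (W$_c$). Put $\eta=(z_1-z_2)/\sqrt2$ and $\theta_\pm=(\theta'\pm\theta'')/\sqrt2$. Then $d\eta=\theta_-d\Lambda$ and

$$
\mathcal C_t=\int_t^T(\theta_+^2+\theta_-^2)\,d\Lambda-\eta(T)^2.
$$

Let $\mathsf g_r$ be the centered Gaussian density of variance $r$. For $T-t<T_*$, define

$$
\pi(t)=\mathbb E_t\Big[1+\int_t^Tp(T-s)^2d\Lambda(s)\Big]=1+2\int_0^{T-t}p(r)^2\,\mathsf g_{T-t-r}(W_1(t))\,dr.
$$

By (5.1), $\pi(t)\le p(T-t)$, with equality when $W_1(t)=0$. So the finite variation part of $d\pi$ is $-\pi^2d\Lambda$. Itô's formula for $\pi\eta^2$ gives

$$
\mathbb E_t\Big[\int_t^T\theta_-^2d\Lambda-\eta(T)^2\Big]=-\pi(t)\eta(t)^2+\mathbb E_t\int_t^T(\theta_--\pi\eta)^2d\Lambda. \tag{5.2}
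$$

Suppose that $T<T_*$, and choose $k>1$ with $k^2T<T_*$. The function $kp(k^2s)$ solves (5.1) with $1$ replaced by $k$. The same calculation then gives $k\,\mathbb E\eta(T)^2\le\mathbb E\int\theta_-^2d\Lambda$ when $\eta(0)=0$. Thus (J$_c$) holds with $c=1-1/k$.

In (W$_c$) with $w=1$ we have $\eta(t)^2=2$. By (5.2), its left side is at least $\kappa-p(T)$. So Theorem 4.2 applies when $\kappa>p(T)$.

Conversely, let $\bar u$ be a local minimizer, and let $\tau_k$ be given by Theorem 4.1. For $T-t<T_*$, use $\theta_+=0$ and the feedback $\theta_-=\pi\eta$ on $(t,\tau_k]$. Since $\Lambda(T)$ has Gaussian tails, the last term of (5.2) tends to zero in $L^1$ as $k\to\infty$. Hence (W$_0$) gives $\kappa\ge\pi(t)$ a.s., for a.e. such $t$. The law of $W_1(t)$ charges every neighborhood of zero, so $\kappa\ge p(T-t)$. It follows that $\kappa\ge p(T)$. $\square$

**Remark 5.1.** Let $T<T_*$ and $1<\kappa<p(T)$. Then Peng's condition is strict and the second variation is coercive, but $\bar u$ is not a local minimizer. The cost is lowered by a short burst of noise followed by a small shift of the two switching thresholds.

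## Appendix A. Proof of Theorem 2.1

**Step 1.** The process $\min\{1,\operatorname{dist}(\phi,\mathfrak S)\}+\lambda_{\min}(\alpha)$ is continuous and positive, and $\phi$ has Hölder paths. After localization, this process has a positive deterministic lower bound on $[0,\tau]$. We may also assume that $\phi$, $\alpha$, their Hölder seminorms and $\int|\beta|^2dt$ are bounded there.

Take a sufficiently fine deterministic partition and a small $c>0$. On each cell, stopped at $\tau$, either $\alpha\ge cI$ throughout or $\operatorname{dist}(\phi,\mathfrak S)\ge c$ throughout. A valid alternative can be selected at the left endpoint.

Both assertions of the theorem are additive over intervals. It therefore suffices to prove them on any stochastic interval $[\sigma,\sigma']$ of one of these two types, with uniform constants. For the second type they follow from Taylor's formula and the boundedness of $\mathfrak u$, with $d\Gamma=D^2F(\phi)dt$.

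Assume from now on that $\alpha\ge cI$ on $[\sigma,\sigma']$. Let $\zeta$ be bounded and $\mathcal F_\sigma$-measurable, and write

$$
\langle\!\langle f\rangle\!\rangle=\mathbb E_\sigma\sup_{\sigma\le t\le\sigma'}\Big|\int_\sigma^tf(s)\,ds\Big|.
$$

**Step 2.** Let $\nu$ be the distributional Laplacian of $F$. By convexity it is a nonnegative measure that dominates every entry of $D^2F$.

For $0\le k\in C_c^\infty$, the function $F*k$ is convex, and its gradient is bounded by $C|k|_{L^1}$. Itô's formula for $(F*k)(\phi+\zeta)$ gives

$$
\mathbb E_\sigma\int_\sigma^{\sigma'}(\nu*k)(\phi+\zeta)\,ds\le C|k|_{L^1}. \tag{A.1}
$$

By monotone convergence, this holds for every continuous $k\ge0$.

**Step 3.** Put $\gamma=\vartheta/3$. We claim that

$$
\langle\!\langle D^3F_r(\phi+\zeta)\rangle\!\rangle\le Cr^{\gamma-1},\qquad0<r\le1. \tag{A.2}
$$

Let $f$ be a third derivative of $F_r$, and let $\mathsf g_Q$ be the centered Gaussian density of covariance $Q$. Put $\delta=r^{1/2}$ and $t_i=\sigma+i\delta$. When $t_i<\sigma'$, define on $[t_i,t_{i+1}]$

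$$
\psi(t,\cdot)=\int_0^{t_{i+1}-t}f*\mathsf g_{s\alpha(t_i)}\,ds.
$$

Then $\partial_t\psi+\frac12\operatorname{tr}(\alpha(t_i)D^2\psi)=-f$.

The $j$th derivatives of $\mathsf g_{r^2I+s\alpha(t_i)}$ are bounded by $C(r^2+s)^{-j/2}\mathsf g_{C(r^2+s)I}$. Place one or two derivatives on $F$ and the rest on this density. With $\omega_r=\log(1+\delta/r^2)$, we obtain

$$
|\psi|\le C\omega_r,\qquad|\nabla\psi|\le C/r,\qquad|\nabla\psi|\le\nu*k_1,\qquad|D^2\psi|\le\nu*k_2.
$$

Here $k_1,k_2\ge0$ are deterministic and continuous, with $|k_1|_{L^1}\le C\omega_r$ and $|k_2|_{L^1}\le C/r$.

Apply Itô's formula to $\psi(t,\phi+\zeta)$ on each cell and sum. Three kinds of terms appear.

- The endpoint terms are bounded by $C\omega_r/\delta$.
- The integral of $\nabla\psi$ against $d\phi$ contributes at most $C(\mathbb E_\sigma\int|\nabla\psi|^2ds)^{1/2}\le C(\omega_r/r)^{1/2}$. This uses the Doob and Cauchy–Schwarz inequalities and (A.1).
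- The term $\frac12\int\operatorname{tr}((\alpha-\alpha(t_i))D^2\psi)ds$ contributes at most $C\delta^\vartheta/r$, again by (A.1).

Since $\omega_r\le Cr^{-1/6}$, each of them is at most $Cr^{\gamma-1}$. This proves (A.2).

**Step 4.** The constant in (A.2) does not depend on $\zeta$, and $D^4F_r=D^3F_{r/\sqrt2}*\nabla\mathsf g_{r^2I/2}$. Hence $\langle\!\langle D^4F_r(\phi+\zeta)\rangle\!\rangle\le Cr^{\gamma-2}$.

We also have $\partial_rF_r=r\operatorname{tr}D^2F_r$. Integrate first in $r$, and then along the segment from $0$ to $\zeta$. For $0<r\le r'\le1$ this gives

$$
\langle\!\langle D^2F_r(\phi+\zeta)-D^2F_{r'}(\phi)\rangle\!\rangle\le C(r')^{\gamma}\quad\text{on }\{|\zeta|\le r'\}. \tag{A.3}
$$

Taking $\zeta=0$ shows that the limit $\Gamma$ exists. It is continuous, adapted and nondecreasing. By (A.3), on $\{|\zeta|\le r'\}$,

$$
\langle\!\langle\nabla F_r(\phi+\zeta)-\nabla F_r(\phi)-D^2F_r(\phi)\zeta\rangle\!\rangle\le C|\zeta|(r')^{\gamma}. \tag{A.4}
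$$

It remains to let $r\to0$. If $F$ is not differentiable at $p$, its directional derivative at $p$ is convex and not linear, so it has a nonzero nonnegative Laplacian. By rescaling, $r\operatorname{tr}D^2F_r(p)$ then has a positive limit. Fatou's lemma and (A.1) show that $\phi+\zeta$ avoids such points for a.e. $(s,\omega)$. At every other point, $\nabla F_r\to\mathfrak u$.

Pass to the limit in (A.4), and choose a dyadic $r'$ according to the size of $|\zeta|$. This proves (2.1) with $\varpi(r)=Cr^\gamma$. $\square$

## Appendix B. Proof of Lemma 4.1

For a random variable $Z$ define the norm

$$
[Z]=\big(\mathbb E\,(\mathbb E_\tau Z^4)^{1/2}\big)^{1/2},
$$

and for a process put $[X]=[\,|X|_\infty]$. If $Z$ is $\mathcal F_\tau$-measurable, then $[Z]=\|Z\|_2$. By (R1) and the conditional Hölder inequality,

$$
\mathbb E\,\Xi\,|ZZ'|\le C[Z][Z']. \tag{B.1}
$$

Also $\int_0^\tau(|y|^2+|Y|^2)dt\le C$, so $\int_0^\tau|S_2|^2dt\le C$.

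Apply Lemma 2.1 with $p=2$ before $\tau$ and $p=4$ after $\tau$. This gives $[z]+[z^n]\le C\mathsf n$. If $z$ is replaced in (4.2) by another process $z'$, the value changes by at most

$$
C\,\Xi\,|z-z'|_\infty\big(|z|_\infty+|z'|_\infty+|\xi|_{\rm var}+|v|_{L^2}\big). \tag{B.2}
$$

Taking $z'=0$ proves the first assertion.

Now let $u\in\mathcal U(\tau,\delta)$, and put $N=N(u)$ and $Z=|X|_\infty+N$. Let $z$ correspond to $(\xi^u,v_2)$. The drift of $X$, apart from $AX$, is

$$
a(t,x,u)-a(t,\bar x,u)+B_1v_1+B_2v_2,
$$

and its diffusion has the analogous form. Lemma 2.1 therefore gives

$$
[Z]\le C\|N\|_2,\qquad[Z^2]\le C\|N\|_4^2\le C\delta\|N\|_2. \tag{B.3}
$$

The process $X-z$ solves the linear equation with coefficients $J,K$ and with forcing terms bounded by $C(|X|^2+|X||u-\bar u|)$ in the drift and by $C(|X|^2+|X||v_2|)$ in the diffusion. Hence $[X-z]\le C[Z^2]$. Taylor's formula and (B.2) give

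$$
|r(u)-\tfrac12q(\xi^u,v_2)|\le C\,\Xi\big(Z^3+|X-z|_\infty(Z+|z|_\infty)+Z^2|u-\bar u|_{L^2}\big).
$$

Since $|u-\bar u|_{L^2}\le C\sqrt\delta$, the second assertion follows from (B.1), (B.3) and Lemma 3.1. $\square$

## Appendix C. Proof of Lemma 4.2

**(a)** By linearity, (B.1) and (B.2), it suffices to show that $[z-z^n]=o(1)\mathsf n$, uniformly over $t$ and over data with $\zeta\in H_l$. Hölder's inequality gives

$$
[Z]^2\le(\mathbb EZ^2)^{1/4}\big(\mathbb E(\mathbb E_\tau Z^6)^{1/3}\big)^{3/4}.
$$

For $Z=|z-z^n|_\infty$, the last expectation is at most $C\mathsf n^2$ by Lemma 2.1. So it is enough to prove convergence in $\|\cdot\|_{\mathcal S}$. All limits below are uniform over such data with $\mathsf n\le1$.

The operators $A_n=\Pi_nA\Pi_n$ are dissipative and converge to $A$ on a core. By the Trotter–Kato theorem, $e^{sA_n}\Pi_n\to e^{sA}$ strongly, uniformly on $[0,T]$.

Let $M$ be a continuous $H_k$-valued semimartingale. Its convolution with the semigroup, including the initial value, is $M(s)+\int_{t\wedge\tau}^se^{(s-r)A}AM(r)dr$. For $n\ge k$, the convolutions for $A$ and for $A_n$ therefore differ by at most

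$$
T\sup_{r\le T}\big|(e^{rA}-e^{rA_n}\Pi_n)A\Pi_k\big|\;|M|_\infty=o(1)\,|M|_\infty. \tag{C.1}
$$

Expand $z=\sum_iz_{(i)}$ and $z^n=\sum_iz^n_{(i)}$ in Picard series. Here $z_{(0)}$ solves (4.1) with $J=K=0$, and $z_{(i+1)}$ is the convolution of $Jz_{(i)}ds+Kz_{(i)}dW$. The $i$th terms have squared $\mathcal S$-norm at most $C^{i+1}/i!$. So it suffices to prove termwise convergence.

For $i=0$, (R3) allows us to replace $B_1,B_2,D$ by their projections onto some $H_k$, with an error that is small uniformly in $n$. Then (C.1) applies.

Suppose that convergence holds for $i$. In the equations for the $(i+1)$th terms, we may replace both $z_{(i)}$ and $z^n_{(i)}$ by $\hat z=z^{l'}_{(i)}$, with a small error if $l'$ and $n$ are large. Next,

$$
\mathbb E\int\big(|(I-\Pi_k)J\hat z|^2+|(I-\Pi_k)K\hat z|^2\big)ds\le\|\mathbb E_\tau\kappa_{k,l'}^2\|_\infty^{1/2}\,[\hat z]^2.
$$

Lemma 2.1 bounds $[\hat z]$, so this is small for large $k$ by (R3). Another application of (C.1) completes the induction.

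**(b)** By (a), we may replace $q$ with $q^n$ for a fixed $n$. Put $\bar\xi=\xi-\xi'$, and let $z,z'$ be the two finite dimensional states.

By (R2), backward moving averages approximate $B_1$ and $S_1$ on $[0,\tau]$ within any $\eta'>0$. These averages are adapted and have bounded time derivatives. Integration by parts gives

$$
\Big|\int_0^\cdot B_1\,d\bar\xi\Big|_\infty\le\eta'|\bar\xi|_{\rm var}+C_{\eta'}|\bar\xi|_\infty.
$$

By Gronwall's lemma, $[z-z']\le C_n(\eta'\mathsf n'+C_{\eta'}\|\bar\xi\|_{\mathcal S})$. In view of (B.2), only $\mathbb E\int\langle S_1z',d\bar\xi\rangle$ remains to be estimated.

Replacing $S_1$ by its average $\tilde S$ costs at most $C\eta'\mathsf n'^2$. The process $\tilde Sz'$ is a continuous semimartingale on $[0,\tau]$. The variation of its drift and the square root of its bracket have $L^2$ norm at most $C_{n,\eta'}\mathsf n'$. Integration by parts therefore bounds $|\mathbb E\int\langle\tilde Sz',d\bar\xi\rangle|$ by $C_{n,\eta'}\mathsf n'\|\bar\xi\|_{\mathcal S}$. It remains to choose $\eta'$ small. $\square$

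## Appendix D. Proofs of Lemmas 4.3 and 4.4

As in [22], we work with the convex conjugate. Put

$$
\Phi(s,\zeta)=F(\phi_1(s)+\zeta)-F(\phi_1(s))-\langle\zeta,\bar u_1(s)\rangle\ge0.
$$

For $w\in U_1$,

$$
\langle\zeta,w-\bar u_1(s)\rangle\le e_1(s,w)+\Phi(s,\zeta), \tag{D.1}
$$

with equality when $w=\mathfrak u(\phi_1(s)+\zeta)$.

Let $\theta$ be continuous, adapted and of finite variation, with $\theta(0)=0$ and $|\theta|\le r_0\le1$. We claim that

$$
\mathbb E\sup_{t\le\tau}\Big|\int_0^t\Phi(s,\theta(s))ds-\frac12\int_0^t\langle\theta,d\Gamma\,\theta\rangle\Big|\le\varpi(r_0)\|\theta\|_{\rm var}^2. \tag{D.2}
$$

The chain rule for a convex function along a rectifiable curve holds with any selection of subgradients. Hence

$$
\Phi(s,\theta(s))=\int_0^s\big\langle\mathfrak u(\phi_1(s)+\theta(r))-\bar u_1(s),\,d\theta(r)\big\rangle.
$$

By Fubini's theorem, the difference in (D.2) equals

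$$
\int_0^t\Big\langle\int_r^t\big(\mathfrak u(\phi_1(s)+\theta(r))-\bar u_1(s)\big)ds-(\Gamma(t)-\Gamma(r))\theta(r),\ d\theta(r)\Big\rangle.
$$

Parametrize $r$ by the variation of $\theta$. The inverse parametrization consists of stopping times, so (2.1) applies at each of them. The left side of (D.2) is thus at most $\varpi(r_0)\mathbb E\int|\theta||d\theta|$, which proves the claim.

Let $\mathcal O$ be the set of the $2m_1$ signed coordinate vectors.

*Proof of Lemma 4.3.* Put $n(t)=\int_0^t|v_1|ds$. This process is bounded because $U_1$ is compact. For small $\gamma>0$, (D.1) gives

$$
m_1^{-1/2}\gamma\,n\,|v_1|\le e_1(s,u_1)+\sum_{o\in\mathcal O}\Phi(s,\gamma n\,o).
$$

Integrate, and use (D.2) and the boundedness of $\Gamma(\tau)$. We obtain

$$
\gamma\,\mathbb En(T)^2\le C\mathcal E_1(u)+C\gamma^2\,\mathbb En(T)^2.
$$

A small fixed $\gamma$ proves the first assertion.

For the second, let $k\ge1$ and solve on $[0,\tau]$ the linear Stieltjes equation

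$$
d\bar\xi=v_1\,ds-k\,d\Gamma\,\bar\xi,\qquad\bar\xi(0)=0.
$$

Put $\theta=k\bar\xi$ on $[0,\tau]$, so that $\bar\xi=\xi^u-\xi_\theta$. Since $d\Gamma\ge0$, we have $|\bar\xi|\le n$. Thus $|\theta|\le k\delta$, and the variation of $\theta$ on $[0,\tau]$ is at most $Ck^2n(T)$. By the chain rule and (D.1),

$$
\frac k2|\bar\xi(t)|^2+\int_0^t\langle\theta,d\Gamma\,\theta\rangle=\int_0^t\langle\theta,v_1\rangle ds\le\int_0^t\big(e_1(s,u_1)+\Phi(s,\theta)\big)ds.
$$

If $k\delta\le1$, then (D.2) and the first assertion show that each of $\frac k2\|\bar\xi\|_{\mathcal S}^2$ and $\frac12\|\theta\|_\Gamma^2$ is at most $(1+Ck^4\varpi(k\delta))\mathcal E_1(u)$. Choose first $k$ large and then $\delta$ small. $\square$

*Proof of Lemma 4.4.* **Step 1.** Put $u_1^\varepsilon=\mathfrak u(\phi_1+\varepsilon\theta)$. Applying (2.1) on each cell gives, uniformly over $\mathcal I$,

$$
\mathbb E|\xi^{u^\varepsilon}-\varepsilon\xi_\theta|_\infty=o(\varepsilon),\qquad\mathbb E\int\langle\theta,v_1^\varepsilon\rangle ds=\varepsilon\|\theta\|_\Gamma^2+o(\varepsilon). \tag{D.3}
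$$

The equality case of (D.1) reads

$$
e_1(s,u_1^\varepsilon)=\varepsilon\langle\theta,v_1^\varepsilon\rangle-\int_0^\varepsilon\langle\theta,v_1^{r}\rangle dr.
$$

Hence $2\mathcal E_1(u^\varepsilon)=\varepsilon^2\|\theta\|_\Gamma^2+o(\varepsilon^2)$.

The vector $v_1^\varepsilon$ is a subgradient of $\Phi(s,\cdot)$ at $\varepsilon\theta$. With $M'=\sqrt{m_1}M+1$, convexity gives, for $o\in\mathcal O$,

$$
\varepsilon\langle o,v_1^\varepsilon\rangle\le\Phi(s,\varepsilon\theta+\varepsilon o)\le\sum_{o'\in\mathcal O}\Phi(s,M'\varepsilon o').
$$

By (2.1), $\mathbb E_\sigma\int_\sigma^\tau\Phi(s,\zeta)ds\le C|\zeta|^2$. Therefore $\mathbb E_\sigma\int_\sigma^\tau|v_1^\varepsilon|ds\le C\varepsilon$ for every stopping time $\sigma\le\tau$.

The energy inequality [7, Chapter VI] says that a continuous increasing process starting at zero, whose conditional remaining increments are at most $c$, has fourth moment at most $4!\,c^4$. Thus $\int|v_1^\varepsilon|ds=O(\varepsilon)$ in $L^4$. By interpolation, the first estimate of (D.3) holds in $L^2$.

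**Step 2.** Let $u_2^\varepsilon(s)$ be a predictable minimizer over $w\in U_2$ of

$$
\big|\varepsilon^{-1}(w-\bar u_2(s))-v(s)\big|+\big(2\varepsilon^{-2}e_2(s,w)-\mathsf d(s,v(s))\big)^+.
$$

Taking $w=\bar u_2(s)$ shows that the minimum is at most $2M$. By (AS4) and compactness, for a.e. $(s,\omega)$ the minimum tends to zero uniformly over $v(s)$ in the ball of radius $M$ of the subspace where $\mathsf d(s,\cdot)$ is finite. Dominated convergence gives the remaining assertions, uniformly over $\mathcal I$. $\square$

## Appendix E. Proof of Lemma 4.5

We follow the dynamic programming approach to linear quadratic problems of [20, 21].

**Step 1.** By coercivity, $\min_\iota\mathbb E\widetilde{\mathcal C}_t(\zeta;\iota)$ is a bounded quadratic form on $L^2(\mathcal F_{t\wedge\tau};H_n)$. It is additive over disjoint events of $\mathcal F_{t\wedge\tau}$. It therefore equals $\mathbb E\langle R_t\zeta,\zeta\rangle$ for a symmetric $\mathcal F_{t\wedge\tau}$-measurable matrix $R_t$, bounded uniformly in $t$. On $\{\tau\le t\}$ we have $R_t=R_T$.

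Given $\zeta\in H_n$ at time $0$ and $\iota$, let $z$ be the state $z^n$ stopped at $\tau$. Let $\mathcal A(t)$ be the part of the integrals in $\widetilde{\mathcal C}_0$ taken over $(0,t\wedge\tau]$. Then

$$
\mathcal V(t)=\mathcal A(t)+\langle R_tz(t),z(t)\rangle
$$

is a submartingale, and $\mathbb E\mathcal V(T)=\mathbb E\widetilde{\mathcal C}_0(\zeta;\iota)$. Indeed, for $s<t$ and on any event of $\mathcal F_{s\wedge\tau}$, one admissible choice at time $s$ is to use $\iota$ until $t$ and the minimizer afterwards.

For $\iota=0$ we have $z=\Psi\zeta$, where the fundamental matrix $\Psi$ is an invertible continuous semimartingale. By regularization of submartingales, the right limits $R(t)$ of $R_s$ along the rationals exist and are càdlàg, and $R(t)\ge R_t$ a.s. We put $R(T)=R_T$. This gives (a).

With $R(t)$ in place of $R_t$, every $\mathcal V$ remains a submartingale. By polarization, $\Psi^*R\Psi$ is a semimartingale, and hence so is $R$. Being bounded, $R$ is the sum of a predictable finite variation process and an integral $\int Q\,dW$.

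**Step 2.** By Itô's formula, the predictable finite variation part of $d\mathcal V$ on $[0,\tau]$ is

$$
\begin{aligned}
&\langle d\mathcal K\,z,z\rangle+(1-\varepsilon)\langle\theta,d\Gamma\,\theta\rangle+2\langle(B_1^*R-S_1)z,d\Gamma\,\theta\rangle\\
&\qquad+\big(\tilde{\mathsf d}(s,v)+\mathsf m(s,v)+2\langle\Sigma z,v\rangle\big)ds.
\end{aligned}\tag{E.1}
$$

Here $\mathcal K$ is a predictable matrix process of finite variation that does not depend on $(\zeta,\iota)$, and

$$
\langle\Sigma z,v\rangle=\langle Rz,B_2v\rangle+\langle R\Pi_nKz+Qz,\Pi_nDv\rangle_{\mathcal L_2}-\langle S_2z,v\rangle.
$$

We put $\Sigma=0$ after $\tau$. Then $|\Sigma|_{L^2}<\infty$ a.s.

Choose a predictable measure dominating $ds$, $d\Gamma$ and $d\mathcal K$. The density of (E.1) with respect to it is a quadratic form $\mathcal Q_s(z,\theta,v)$. We show that this form is nonnegative almost everywhere.

For constant matrices $M_1,M_2$, use the feedback $\theta=M_1z$, $v=M_2z$ until the state becomes large. The closed loop fundamental matrix $\Psi$ is invertible. Since $\mathcal V$ is a submartingale,

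$$
\mathcal Q_s(\Psi\zeta,M_1\Psi\zeta,M_2\Psi\zeta)\ge0
$$

almost everywhere, simultaneously for all rational $\zeta,M_1,M_2$. These triples are dense, so $\mathcal Q_s\ge0$.

**Step 3.** Take $\zeta=0$. The expression (E.1) at $(z,\theta,v)$ is its nonnegative value at $(z,\theta,1_{E^c}v)$ plus $1_E$ times its second line. Hence

$$
\mathcal V(t)-\int_0^t1_E\big(\tilde{\mathsf d}(s,v)+\mathsf m(s,v)+2\langle\Sigma z,v\rangle\big)ds
$$

is a local submartingale starting at zero. Its supremum is integrable, because $R$ and $|1_E\Sigma|_{L^2}$ are bounded. Taking the expectation at $T$ proves (b). $\square$

## Appendix F. Proof of Lemma 4.6

We may assume that the $\tau_k$ in (4.3) are reducing. Put $\tau_0=0$. We construct $\eta_1\ge\eta_2\ge\dots>0$ with the following property.

**(P$_k$)** There is $c_k'>0$ such that $\Delta(u)\ge c_k'\mathbb EN(u)^2$ whenever $u=\bar u$ after $\tau_k$ and $\int_{\tau_{i-1}}^{\tau_i}|u-\bar u|dt\le\eta_i$ a.s. for all $i\le k$.

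Since $U_2$ is bounded, (P$_1$) follows from (4.3). Assume (P$_k$), and work with $\tau=\tau_{k+1}$. Let $M$ be a large integer with $2^{1-M}\le\delta_{k+1}$. Choose $\eta_{k+1}\le\eta_k$ so that $\int|u-\bar u|dt\le\eta_{k+1}$ implies $N(u)\le4^{-M}$.

**Step 1.** Let $u$ be as in (P$_{k+1}$). Put $Z_t=\sup_{s\le t}|X(s)|+N_t(u)$ and $Z=Z_T$. As in (B.3), $[Z]^2\le C\,\mathbb EN(u)^2$. Since

$$
\sum_j4^{-j}\,\mathbb P(Z\ge2^{-j})\le\tfrac43\mathbb EZ^2,
$$

there is $d=2^{-j}$, with $M\le j\le2M$, such that

$$
d^2\,\mathbb P(Z\ge d)\le CM^{-1}\mathbb EN(u)^2. \tag{F.1}
$$

Let $\sigma=\inf\{t:Z_t\ge d\}\wedge\tau_k$. Let $u''$ equal $u$ on $(\sigma,\tau_k]$ and $\bar u$ elsewhere. Let $u'$ equal $\bar u$ on $(\sigma,\tau_k]$ and $u$ elsewhere. Then $N(u')\le2d$, so (4.3) applies to $u'$. Property (P$_k$) applies to $u''$. Therefore

$$
\Delta(u')+\Delta(u'')\ge\tfrac12\min(c_{k+1},c_k')\,\mathbb EN(u)^2. \tag{F.2}
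$$

**Step 2.** By Lemma 3.1,

$$
\Delta(u)-\Delta(u')-\Delta(u'')=\mathbb E\big(r(u)-r(u')-r(u'')\big).
$$

The integrand vanishes outside $\Omega_0=\{\sigma<\tau_k\}$, and $\Omega_0\subset\{Z\ge d\}$.

Let $X',X''$ be the state deviations of $u',u''$, and put $\Theta=|X'|_\infty+|X-X''|_\infty+d$. Before $\sigma$, both $X'$ and $X-X''$ are bounded by $d$. After $\sigma$, they are driven by a control difference of size at most $d$. Lemma 2.1 gives $\mathbb E_\sigma\Theta^4\le Cd^4$, and so $[1_{\Omega_0}\Theta]^2\le Cd^2\,\mathbb P(\Omega_0)$.

The formula for $r$ and the bounds on the second derivatives give

$$
|r(u')|+|r(u)-r(u'')|\le C\,\Xi\big(\Theta^2+\Theta Z+\sqrt d\,Z^2\big).
$$

By (B.1) and (F.1),

$$
|\Delta(u)-\Delta(u')-\Delta(u'')|\le CM^{-1/2}\,\mathbb EN(u)^2,
$$

where $C$ does not depend on $M$. For large $M$, this and (F.2) prove (P$_{k+1}$).

**Step 3.** Put $\rho(0)=1/\eta_1$ and $\rho=1/\eta_k$ on $(\tau_{k-1},\tau_k]$. This is a weight, since almost surely $\tau_k=T$ for large $k$. For $u\in\mathcal N(\rho)$, let $u^k$ equal $u$ up to $\tau_k$ and $\bar u$ afterwards. Then $\Delta(u^k)\ge0$ by (P$_k$), and $\Delta(u^k)\to\Delta(u)$ by Lemma 2.1. $\square$

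## References

1. A. A. Agrachev and M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, arXiv:2607.10434.
2. A. A. Agrachev, G. Stefani and P. Zezza, *Strong optimality for a bang-bang trajectory*, SIAM J. Control Optim. 41 (2002).
3. J. F. Bonnans and F. J. Silva, *First and second order necessary conditions for stochastic optimal control problems*, Appl. Math. Optim. 65 (2012).
4. C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim. 28 (2018).
5. G. Da Prato and J. Zabczyk, *Stochastic Equations in Infinite Dimensions*, 2nd ed., Cambridge University Press, 2014.
6. A. M. Davie, *Uniqueness of solutions of stochastic differential equations*, Int. Math. Res. Not. (2007).
7. C. Dellacherie and P.-A. Meyer, *Probabilities and Potential B*, North-Holland, 1982.
8. K. Du and Q. Meng, *A maximum principle for optimal control of stochastic evolution equations*, SIAM J. Control Optim. 51 (2013).
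9. N. Fournier and J. Printems, *Absolute continuity for some one-dimensional processes*, Bernoulli 16 (2010).
10. H. Frankowska and Q. Lü, *First and second order necessary optimality conditions for controlled stochastic evolution equations with control and state constraints*, J. Differential Equations 268 (2020); arXiv:1901.06517.
11. H. Frankowska, H. Zhang and X. Zhang, *First and second order necessary conditions for stochastic optimal controls*, J. Differential Equations 262 (2017).
12. H. Frankowska and X. Zhang, *Necessary conditions for stochastic optimal control problems in infinite dimensions*, Stochastic Process. Appl. 130 (2020).
13. M. Fuhrman, Y. Hu and G. Tessitore, *Stochastic maximum principle for optimal control of SPDEs*, Appl. Math. Optim. 68 (2013).
14. Q. Lü and X. Zhang, *General Pontryagin-Type Stochastic Maximum Principle and Backward Stochastic Evolution Equations in Infinite Dimensions*, Springer, 2014.
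15. A. A. Milyutin and N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, American Mathematical Society, 1998.
16. N. P. Osmolovskii and H. Maurer, *Applications to Regular and Bang-Bang Control*, SIAM, 2012.
17. S. Peng, *A general stochastic maximum principle for optimal control problems*, SIAM J. Control Optim. 28 (1990).
18. L. Pfeiffer, *Optimality conditions in variational form for non-linear constrained stochastic control problems*, arXiv:1802.03965.
19. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
20. J. Sun, J. Xiong and J. Yong, *Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls*, Ann. Appl. Probab. 31 (2021).
21. S. Tang, *Dynamic programming for general linear quadratic optimal stochastic control with random coefficients*, SIAM J. Control Optim. 53 (2015).
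22. D. Wachsmuth and G. Wachsmuth, *Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$*, J. Nonsmooth Anal. Optim. 3 (2022).
23. J. Yong and X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*, Springer, 1999.
24. H. Zhang and X. Zhang, *Pointwise second-order necessary conditions for stochastic optimal controls*, Parts I and II, arXiv:1409.2783 and arXiv:1509.07995.
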